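# Entropy Bounds for Sparse Random Embeddings: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of Skorski's theorem (ISAAC'22), which bounds the sparsity needed by a random embedding in terms of an entropy-like statistic of the input. The proof uses no decoupling, symmetrization, majorization or binomial moment estimates, and it treats all parameter regimes at once. It has three steps:

(a) bounding the moments of one row by a crude count of set partitions,

(b) summing these bounds with an inequality for the truncated exponential series,

(c) combining the rows by the multinomial theorem.

The resulting statement is slightly stronger than the original. Its constants are explicit, and it depends on the input only through the Rényi entropy.

**2012 ACM Subject Classification** Theory of computation → Random projections and metric embeddings

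**Keywords and phrases** Johnson–Lindenstrauss Lemma, Feature Hashing, Rényi Entropy, Moment Method

## 1 Introduction

The Johnson–Lindenstrauss lemma [6] says that a random linear map can shrink the dimension of data while barely changing Euclidean lengths. Given a distortion $\epsilon$ and a failure probability $\delta$, write $d=\log(1/\delta)$. There is a random $m\times n$ matrix $A$ with $m=\Theta(d\epsilon^{-2})$ such that each fixed $x\in\mathbb R^n$ satisfies

$$(1-\epsilon)\|x\|_2\le\|Ax\|_2\le(1+\epsilon)\|x\|_2\quad\text{with probability at least }1-\delta.\tag{1}$$

The cost of computing $Ax$ is proportional to the number $s$ of non-zero entries per column. Following earlier sparse constructions [1, 3], Kane and Nelson [7] showed that $s=\Theta(d/\epsilon)$ suffices for every input. Short proofs of this fact are now available [2, 10].

Well-spread inputs allow much smaller $s$, down to the value $s=1$ used in feature hashing [12]. The tradeoff in terms of $\|x\|_\infty/\|x\|_2$ was determined by Freksen, Kamma and Larsen [4] for $s=1$, and by Jagadeesan [5] for general $s$. Skorski [9] then replaced this ratio by a smaller statistic related to Rényi entropy. These results have much longer proofs than the worst-case bound, which raises the question:

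$$\textbf{Does the data-dependent bound have an equally short proof?}$$

The proofs we know of spend their effort in two places.

1. **Estimating the moments.** In [4] this is done by a sharp enumeration of Eulerian multigraphs, and in [5] by combining several inequalities for linear and quadratic forms. The proof in [9] passes to a linear form by decoupling and symmetrization, flattens its weights by majorization, and estimates binomial moments in four regimes. The numerical bounds of [11] also rest on decoupling and majorization.

2. **Optimizing over regimes.** The works [5, 9] combine the rows by Latała's inequality [8], which leaves a piecewise expression to be maximized over the order of the moment. In [9] this takes four further lemmas, one of which splits into four claims.

## 2 Our Contribution

We answer the question positively. The first task reduces to counting maps between two finite sets, and the second to summing a geometric series. The only probabilistic inequalities we quote are those of Jensen and Markov.

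### 2.1 Performance of Sparse Random Projections

For $x\ne0$ and real $d>2$, the dispersion introduced in [9] is

$$v_d(x)=\sup_{|I|<d/2}\left(\frac{\sum_{i\notin I}|x_i|^d}{\sum_{i\notin I}x_i^2}\right)^{\frac1{d-2}}\Big/\|x\|_2,$$

where $I$ ranges over proper subsets of the support of $x$.¹ We need only the term $I=\emptyset$:

$$u_d(x)\triangleq\left(\frac{\sum_i|x_i|^d}{\sum_i x_i^2}\right)^{\frac1{d-2}}\Big/\|x\|_2,\qquad u_d(x)\le v_d(x)\le\frac{\|x\|_\infty}{\|x\|_2}.\tag{2}$$

The random matrix is the same as in [9].

> **Algorithm 1** (Sampling the embedding).
>
> **Data:** integers $n\ge1$ and $1\le s\le m$. **Result:** $A\in\mathbb R^{m\times n}$.
>
> - Independently for each column, choose a uniformly random set of $s$ rows.
> - Fill the chosen positions with independent uniform signs, and all others with $0$.
> - Divide the matrix by $\sqrt s$.

**Theorem 1.** *Let $0<\epsilon\le1$ and $d=\log(1/\delta)>2$, and let $A$ be sampled by Algorithm 1. Suppose that*

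$$m\ge e^{20}\,d\epsilon^{-2}\tag{3}$$

*and that $x\neq0$ satisfies*

$$u_d(x)\le\frac{\sqrt{s\epsilon}}{32}\,\min\left(\frac{\log(m\epsilon/d)}{d},\ \sqrt{\frac{\log(m\epsilon^2/d)}{d}}\right).\tag{4}$$

*Then $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\epsilon\|x\|_2^2$ with probability at least $1-\delta$. In particular, (1) holds.*

**Remark 2 (Comparison with previous bounds).** Theorem 1 of [9] asserts (1) for $m=\Theta(d\epsilon^{-2})$ under the condition

$$v_d(x)\le\Theta(s\epsilon)^{1/2}\min\big(\log(m\epsilon/d)/d,\ d^{-1/2}\big).$$

It follows from the theorem above, because $u_d\le v_d$ and $\log(m\epsilon^2/d)\ge1$. For $s=1$ and $m<2/(\epsilon^2\delta)$, the right side of (4) has the order shown to be optimal in [4]. We have not tried to optimize the constants.

**Remark 3 (Relation to Rényi entropy).** Put $w_i=x_i^2/\|x\|_2^2$ and $H_\alpha(w)=\frac1{1-\alpha}\log\sum_iw_i^\alpha$. Then $u_d(x)^2=e^{-H_{d/2}(w)}$, so (4) is exactly a lower bound on the Rényi entropy of order $d/2$. The corresponding interpretation of $v_d$ in [9, Remark 4] needs an extra assumption on $x$.

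**Remark 4 (Large distortion).** The conclusion (1) also holds for $\epsilon>1$. The proof uses (3) and $\epsilon\le1$ only to ensure that $m\epsilon/d$ and $m\epsilon^2/d$ are both at least $e^{20}$. For $\epsilon>1$ it therefore applies with $\epsilon^2$ in place of $\epsilon$, and gives $\|Ax\|_2^2\le(1+\epsilon^2)\|x\|_2^2$. The lower bound in (1) is then trivial.

¹ Up to the factor $\|x\|_2$, each term is a weighted power mean of order $d-2$, as in [9, Section 4.2]. We use only the inequality $u_d\le v_d$. It would also hold with the sums taken over $I$ itself, since singletons then give $\|x\|_\infty/\|x\|_2$.

### 2.2 Techniques of Independent Interest

From now on we scale $x$ so that $\|x\|_2=1$, and write $u=u_d(x)$ and $p=s/m$. We have $A_{ri}=\eta_{ri}\sigma_{ri}/\sqrt s$, where $\eta_{ri}\in\{0,1\}$ marks the chosen positions and the $\sigma_{ri}$ are uniform signs, independent of each other and of $\eta$. Every column of $A$ has unit length, so

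$$Z\triangleq s\big(\|Ax\|_2^2-1\big)=\sum_{r=1}^mZ_r,\qquad Z_r\triangleq\sum_{i\ne i'}x_ix_{i'}\,\eta_{ri}\eta_{ri'}\,\sigma_{ri}\sigma_{ri'}.\tag{5}$$

The $Z_r$ are identically distributed with mean zero. Let $\mu_k=\mathbb EZ_1^k$.

#### 2.2.1 Moments of a Single Row

We sort the monomials of $Z_1^k$ by the number $j$ of distinct coordinates they involve.

**Lemma 5.** *For every integer $2\le k\le d$,*

$$0\le\mu_k\le\sum_{j=2}^k\frac{j^{2k}}{j!}\,p^j\,u^{2(k-j)}.$$

**Remark 6.** Grouping monomials by their pattern of repeated indices is the approach of [7] and [4], where the patterns are viewed as multigraphs. Extracting powers of the dispersion from repeated indices appears in [9, Section 4.2]. The point here is that the trivial bound $j^{2k}/j!$ on the number of patterns is enough.

#### 2.2.2 Summing the Truncated Series

We leave the bound of Lemma 5 as a sum and insert it into the moment generating function, truncated at order $d$:

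$$F(t)\triangleq\sum_{2\le k\le d}\frac{t^k\mu_k}{k!}.$$

**Lemma 7.** *Let $t>0$, $a=tu^2$ and $b=tp$. Then*

$$F(t)\le4b^2e^{4a}+\sum_{j\ge3}\rho^{\,j},\qquad\text{where }\rho=b\,e^{2+\sqrt{2ad}}.$$

This is the step that removes the case analysis. Without truncation, our bound on the contribution of $j$ coordinates would contain the factor $e^{aj^2}$, and the sum over $j$ would diverge. Truncation lets us replace this factor by $e^{j\sqrt{2ad}}$, which makes the sum geometric.

**Remark 8.** The closest earlier computation is in Skorski's analysis of the worst-case bound [10]. There the full generating function is summed by the number of distinct coordinates, with pairs treated separately. That argument uses no truncation, and its bound does not improve with the dispersion of $x$.

#### 2.2.3 From One Row to All Rows

**Lemma 9.** *For every $t>0$ and every even integer $2\le q\le d$,*

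$$\mathbb EZ^q\le q!\,t^{-q}\,e^{mF(t)}.$$

**Remark 10.** The proof compares the rows with independent ones term by term, an argument taken from Kane and Nelson [7]. The remaining step is a standard coefficient bound, similar in spirit to Latała's method [8].

### 2.3 Proof Outline

Take $t$ to be a constant multiple of $d/(s\epsilon)$. By Lemma 9 and Markov's inequality, it suffices to show that $mF(t)\le d$. The two terms in Lemma 7 correspond to the two entries of the minimum in (4). The term $4b^2e^{4a}$ comes from collisions of two coordinates and is controlled by the second entry. The geometric series comes from collisions of three or more coordinates and is controlled by the first.

### 2.4 Organization

Section 3 records two elementary inequalities, Section 4 proves the three lemmas, and Section 5 concludes. Appendix A substitutes the parameters to obtain Theorem 1.

## 3 Preliminaries

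### 3.1 Basic Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. Summation indices are integers, but $d$ need not be. We use the standard bounds $j^j/j!\le e^j$ and $(j+\ell)!\ge j!\,\ell!$.

### 3.2 Auxiliary Inequalities

**Proposition 11.** *For $2\le k\le d$ we have $\sum_i|x_i|^k\le u^{k-2}$.*

*Proof.* The weights $x_i^2$ sum to one, so Jensen's inequality gives

$$\sum_ix_i^2|x_i|^{k-2}\le\Big(\sum_ix_i^2|x_i|^{d-2}\Big)^{\frac{k-2}{d-2}}=u^{k-2}.\qquad\blacksquare$$

**Proposition 12.** *For $y\ge0$ we have $\sum_{0\le\ell\le d}y^\ell/\ell!\le e^{\sqrt{2dy}}$.*

*Proof.* For $\ell\le d$ we have $(2\ell)!\le\ell!\,(2d)^\ell$. Hence $y^\ell/\ell!\le(\sqrt{2dy})^{2\ell}/(2\ell)!$, which is the term of order $2\ell$ in the series for $e^{\sqrt{2dy}}$. $\blacksquare$

## 4 Proofs

### 4.1 Moments of a Single Row

*Proof of Lemma 5.* Expanding the power gives

$$Z_1^k=\sum_{(i_1,\dots,i_{2k})}\ \prod_{h=1}^{2k}x_{i_h}\eta_{1i_h}\sigma_{1i_h},$$

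where the sum is over sequences in $[n]^{2k}$ with $i_1\ne i_2,\ \dots,\ i_{2k-1}\ne i_{2k}$. Each sequence defines a partition of $[2k]$, in which two positions share a block when they carry the same index.

A block contains at most one position from each of the $k$ pairs, so its size is at most $k\le d$. If some block has odd size, the signs make the expectation zero. Thus only partitions whose block sizes $k_1,\dots,k_j$ are even and lie in $[2,k]$ contribute. These sizes add up to $2k$, so $2\le j\le k$.

Fix such a partition. The indicators in one row are independent with mean $p$. Each sequence with this partition therefore contributes $p^j$ times a product of even powers of coordinates of $x$, which is non-negative. Dropping the requirement that different blocks carry different indices, and applying Proposition 11, we bound their total by

$$p^j\prod_{c=1}^j\sum_ix_i^{k_c}\ \le\ p^j\prod_{c=1}^ju^{k_c-2}\ =\ p^ju^{2(k-j)}.$$

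Finally, there are at most $j^{2k}/j!$ partitions of $[2k]$ into $j$ blocks, since each arises from $j!$ of the $j^{2k}$ maps $[2k]\to[j]$. $\blacksquare$

### 4.2 Summing the Truncated Series

*Proof of Lemma 7.* Apply Lemma 5, write $k=j+\ell$, and use $k!\ge j!\,\ell!$. This gives

$$F(t)\le\sum_{j\ge2}\Big(\frac{j^j}{j!}\Big)^2b^j\sum_{0\le\ell\le d}\frac{(aj^2)^\ell}{\ell!}.$$

For $j=2$ the inner sum is at most $e^{4a}$, so the term is at most $4b^2e^{4a}$. For $j\ge3$ the inner sum is at most $e^{j\sqrt{2ad}}$ by Proposition 12, so the term is at most $e^{2j}b^je^{j\sqrt{2ad}}=\rho^j$. $\blacksquare$

### 4.3 From One Row to All Rows

*Proof of Lemma 9.* Expand $Z^q$ and average over the signs. In each surviving monomial every $\sigma_{ri}$ has an even exponent, and hence so does every $x_i$. The result is therefore a combination of products of the $\eta_{ri}$ with non-negative coefficients.

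Any $h$ given positions in one column are all chosen with probability $\prod_{c=0}^{h-1}\frac{s-c}{m-c}\le p^h$ if $h\le s$, and with probability zero otherwise. Different columns are independent. So $\mathbb EZ^q$ does not decrease if we replace all the $\eta_{ri}$ by independent Bernoulli variables with mean $p$.

This replacement makes the $Z_r$ independent and preserves the law of each. Since $\mu_0=1$, $\mu_1=0$ and $\mu_k\ge0$ for $k\le d$, the multinomial theorem gives

$$\frac{t^q\,\mathbb EZ^q}{q!}\le\sum_{k_1+\dots+k_m=q}\ \prod_{r=1}^m\frac{t^{k_r}\mu_{k_r}}{k_r!}\le\Big(\sum_{k=0}^q\frac{t^k\mu_k}{k!}\Big)^m\le\big(1+F(t)\big)^m\le e^{mF(t)}.\qquad\blacksquare$$

## 5 Conclusion

The entropy bound for sparse random embeddings follows from a count of set partitions and a geometric series, once the moment generating function is truncated at order $\log(1/\delta)$. Two questions beyond the theorem of [9] remain:

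- Can the same summation give an entropy version of the additional regime that Jagadeesan [5] found for large $s$ or $m$?
- How close can it come to the numerical bounds of [11] when the constants are optimized?

## A Concluding the Main Theorem

*Proof of Theorem 1.* Put $R=m\epsilon/d$ and $T=m\epsilon^2/d$. Then $m=dR^2/T$, and $R,T\ge e^{20}$ by (3).

Choose $t=e^4d/(s\epsilon)$ in Lemma 7, so that $b=e^4/R$. Since $e^4/32^2<1/18$, condition (4) gives

$$a\le\frac1{18}\min\Big(\frac{\log^2R}{d},\ \log T\Big).$$

The first entry yields $\sqrt{2ad}\le\frac13\log R$, and hence $\rho\le e^6R^{-2/3}\le\frac12$. The second yields $e^{4a}\le\sqrt T$. By Lemma 7,

$$mF(t)\le m\big(4b^2\sqrt T+2\rho^3\big)\le d\left(\frac{4e^8}{\sqrt T}+\frac{2e^{18}}{T}\right)\le6e^{-2}d\le d.$$

Let $q$ be the largest even integer not exceeding $d$. Then $q\ge d/2$ and $q!\le d^q$. Markov's inequality and Lemma 9 give

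$$\Pr\big[|Z|>s\epsilon\big]\le\frac{q!\,e^{mF(t)}}{(ts\epsilon)^q}\le\frac{d^q\,e^d}{(e^4d)^q}=e^{d-4q}\le e^{-d}=\delta.$$

By (5), this says that $\big|\|Ax\|_2^2-1\big|\le\epsilon$ with probability at least $1-\delta$. Since $|y-1|\le|y^2-1|$ for $y\ge0$, inequality (1) follows. $\blacksquare$
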